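# Unbiased rounding turns null-space drift into divergence: floating-point Kaczmarz on generic underdetermined systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang showed that randomized Kaczmarz with stochastically rounded iterates has an error floor of order $\tilde\kappa u$ if the matrix has full column rank and $\tilde\kappa u<\frac12$. Here $\tilde\kappa$ is the Demmel condition number and $u$ the unit roundoff. We show that neither hypothesis can be dropped. Our model has real data, exact updates and an unbounded exponent range.

For almost every underdetermined system, every unbiased rounding of the iterates makes the mean squared residual grow exponentially. For generic systems with $n\ge4$ unknowns and a one-dimensional null space, the mean squared error grows like $\exp(\Theta(u^2k))$ in $k$ steps when $u$ is small. This holds for every unbiased rounding to neighbouring numbers, however the components are correlated, with constants that depend on the system. It persists when the zero singular value is raised to a small multiple of $u$, so a bound on $\tilde\kappa u$ is necessary already for $4\times4$ matrices.

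For stochastic rounding on a class of large random singular matrices with $u^{-1}\le n\le u^{-2}$, typical runs diverge too. They exceed the norm of the solution by a factor $M$ after $\Theta(u^{-2}\ln M)$ steps, for $1\ll\ln M\ll\sqrt n$, although $\tilde\kappa u$ can be as small as $O(\sqrt u)$.

**Keywords:** randomized Kaczmarz; stochastic rounding; lower bounds; singular systems; overflow; Diophantine approximation

**MSC:** 65F10, 65G50, 60G42, 11J83

## 1 Introduction

The accuracy of the randomized Kaczmarz method [2] depends on how its iterate is rounded. For deterministic rounding, Dereziński, Epperly, Needell and Xue [3] bound the limiting relative error by a multiple of $\tilde\kappa^2u$, where $\tilde\kappa=\|A\|_F\|A^+\|$. For stochastic rounding (SR) [4], Chang [1, Thm. 2] lowers this to order $\tilde\kappa u$, assuming full column rank and $\tilde\kappa u<\frac12$. The gain comes from the zero conditional mean of the rounding errors.

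For rank-deficient matrices, the component of the error in the null space is a martingale [1, Sec. 7]. Chang extends the error analysis to the complementary component under the proviso that the noise moments remain bounded, and removes the drift by a final projection. We show that the proviso fails for almost every underdetermined system. As the iterate drifts, it moves into coarser parts of the floating-point grid. The rounding errors become larger there, which increases both the residual and the speed of the drift.

This feedback is easy to describe if the rounding variance is assumed to be proportional to $u^2\|x\|^2$, but the true variance has no such lower bound. It is small at grid points close to the solution set, and the iteration waits at these points for a long time. A rounding scheme that correlates the components could also try to keep its errors out of the null space. A proof of divergence has to control both effects.

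The closest earlier results are of three kinds. Higham and Knight [5] analyse the growth of rounding errors in stationary iterations for singular systems, and coefficient drift in adaptive filters is classically treated by leakage [9]. Khaled and Richtárik [6] study gradient descent with unbiased compression of the iterate. They prove an upper bound under a condition analogous to $\tilde\kappa u\lesssim1$, and they observe divergence numerically for strong random sparsification. Upper bounds for SR in gradient descent are also given in [8]. Finally, Kim and Park [7] prove that SR sustains its own noise for an exponentially long time in gradient descent with a random eigenbasis. Their grid is uniform and bounded, so the feedback above does not occur. We know of no earlier proof that unbiased rounding causes exponential divergence along a null space.

Our results are the following.

1. For almost every underdetermined system, every unbiased rounding makes the mean squared residual grow exponentially in the sum of the step sizes (Theorem 1). The rounding may use the matrix and the whole history, and it need not choose neighbouring numbers.

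2. For generic systems with $n\ge4$ and a one-dimensional null space, the growth rate is $\Theta(u^2)$ as $u\to0$, for every unbiased rounding to neighbouring numbers (Theorem 2). The same holds for nearby matrices of full rank with $\tilde\kappa u$ above a constant. Within this class of roundings, no correlation between components and no nonsummable step size schedule improves the hypothesis $\tilde\kappa u<\frac12$ by more than a constant factor.

3. For SR on random matrices with $u^{-1}\le n\le u^{-2}$, nullity proportional to $n$ and at most $n/4$, and nonzero singular values of comparable size, typical runs grow at the rate $\Theta(u^2)$ (Theorem 3). This is proved for growth factors $M$ with $1\ll\ln M\ll\sqrt n$.

Unbiasedness is essential: a relative bias of at most $u^2$ can prevent the exponential growth (Proposition 1). Table 1 compares the results with earlier work.

**Table 1.** Closest work.

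| Work | Model | Result |
|---|---|---|
| Dereziński et al. [3] | deterministic rounding, $\tilde\kappa^2u\ll1$ | upper bound of order $\tilde\kappa^2u$ |
| Chang [1] | SR, full column rank, $\tilde\kappa u<\frac12$ | upper bound of order $\tilde\kappa u$ |
| Khaled, Richtárik [6] | unbiased compression with small variance | upper bound; divergence observed for large variance |
| Kim, Park [7] | SR on a fixed-point grid | persistent bounded error |
| This paper | unbiased rounding on a floating-point grid | exponential growth for generic underdetermined systems; sharp rate in the cases of Theorems 2 and 3 |

Section 2 describes the model, and Sections 3–5 prove the three theorems. Section 6 discusses biased rounding. Three longer proofs are in Appendix A.

## 2 Setting

Let $\mathbb F$ be the set of binary floating-point numbers with $p$ significant bits and unrestricted exponent, and let $u=2^{-p}$. An unbounded sequence in this model corresponds to overflow in an actual format. Neighbouring numbers $a,a'\in\mathbb F$ differ by a power of two that is at most $2u\min\{|a|,|a'|\}$, and

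$$|a-a'|\ge u|a|\qquad\text{for all distinct }a,a'\in\mathbb F.\tag{1}$$

Let $A\in\mathbb R^{m\times n}$ have rows $a_i^T$, and let $x_\star$ be a solution of $Ax=b$. The data need not lie in $\mathbb F$. Fix deterministic step sizes $\omega_k\in(0,1]$ and put $\tau_k=\sum_{l<k}\omega_l$. Starting from $\hat x_0=0$, step $k$ draws a row $i$ with probability $\|a_i\|^2/\|A\|_F^2$, independently of the past, and computes exactly

$$r_k=b-A\hat x_k,\qquad s_k=\omega_k\frac{r_{k,i}}{\|a_i\|^2}\,a_i,\qquad v_k=\hat x_k+s_k.$$

It then stores a vector $\hat x_{k+1}=v_k+\delta_k\in\mathbb F^n$. The method of [1] has $\omega_k=1$ and $\tau_k=k$.

We write $\mathbb E_k$ for the expectation given the history before step $k$, and $\mathcal G_k$ for this history together with the sampled row. A rounding is *unbiased* if $\delta_k$ is square integrable and $\mathbb E[\delta_k\mid\mathcal G_k]=0$. It is *faithful* if it leaves components in $\mathbb F$ unchanged and sends every other component to one of its two neighbours. SR is the faithful unbiased rounding whose components are independent given $\mathcal G_k$.

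Put

$$e_k=\hat x_k-x_\star,\quad R_k=\frac{\|r_k\|}{\|A\|_F},\quad \eta_k=\mathbb E_k\|\delta_k\|^2,\quad X_k=\|x_\star\|^2+\|e_k\|^2,\quad S=\frac{A^TA}{\|A\|_F^2}.$$

Then $\mathbb E_ks_k=-\omega_kSe_k$. Let $Q$ be the orthogonal projector onto the null space of $A$, and let $P=I-Q$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Each theorem states what the constants depend on.

**Lemma 1.** *For every unbiased rounding,*

$$\mathbb E[\delta_{k,j}^2\mid\mathcal G_k]+s_{k,j}^2\ \ge\ u|\hat x_{k,j}||s_{k,j}|,\tag{2}$$

$$\mathbb E_k\|e_{k+1}\|^2\le\|e_k\|^2-\omega_kR_k^2+\eta_k.\tag{3}$$

*If the rounding is also faithful, then*

$$\mathbb E[\delta_{k,j}^2\mid\mathcal G_k]\le2u|v_{k,j}||s_{k,j}|,\qquad \mathbb E_kX_{k+1}\le(1+2u^2\omega_k)X_k.\tag{4}$$

*Proof.* By (1), the move $\Delta=\hat x_{k+1,j}-\hat x_{k,j}$ satisfies $\Delta^2\ge u|\hat x_{k,j}||\Delta|$. Its mean given $\mathcal G_k$ is $s_{k,j}$, which gives (2).

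The next two bounds follow [1, Lemma 1 and Thm. 1]. We have

$$\|v_k-x_\star\|^2=\|e_k\|^2-\omega_k(2-\omega_k)r_{k,i}^2/\|a_i\|^2,$$

and (3) follows by averaging. The variance of a faithful unbiased rounding is at most the spacing times the distance from $v_{k,j}$ to $\mathbb F$, and this distance is at most $|s_{k,j}|$. This is the first bound in (4).

Since $\|v_k\|\le\|x_\star\|+\|e_k\|$ and $\mathbb E_k\|s_k\|\le\omega_kR_k$, we obtain

$$\mathbb E_k\|e_{k+1}\|^2\le\|e_k\|^2-\omega_kR_k^2+2u\omega_kR_k(\|x_\star\|+\|e_k\|).\tag{5}$$

Maximizing over $R_k$ gives the second bound in (4). □

For full column rank, $\|e_k\|\le\tilde\kappa R_k$. Hence (5) keeps $\mathbb E\|e_k\|^2$ bounded when $\tilde\kappa u<\frac12$, for every faithful unbiased rounding and all step sizes.

## 3 Every unbiased rounding diverges

The floating-point grid looks the same at every scale. This turns the absence of exact coincidences into a uniform bound.

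**Lemma 2.** *Let $\mathbb D=\{0\}\cup\{\pm2^\nu:\nu\in\mathbb Z\}$, and let $\mathcal S$ be one of $\mathbb F^N$, $(\mathbb F-\mathbb F)^N$ and $\mathbb D^N$. If a linear map $f$ has no zero in $\mathcal S\setminus\{0\}$, then $\|f(\xi)\|\ge c\|\xi\|$ on $\mathcal S$ for some $c>0$.*

*Proof.* The sets $\mathbb F$ and $\mathbb D$ are closed. So is $\mathbb F-\mathbb F$, because by (1) bounded nonzero differences come from bounded pairs. Each $\mathcal S$ is invariant under multiplication by powers of two. It therefore suffices to minimize $\|f(\xi)\|/\|\xi\|$ over the compact set $\{\xi\in\mathcal S:1\le\|\xi\|\le2\}$. □

**Theorem 1 (divergence).** *Let $1\le m<n$. For Lebesgue almost every $(A,b)$ there is a constant $c=c(A,b,u)>0$ such that, for every unbiased rounding, all step sizes and all $k\ge1$,*

$$\mathbb E\|Q\hat x_k\|^2\ge c\,\omega_0^2e^{c\tau_k},\qquad \mathbb E\|b-A\hat x_k\|^2\ge c\,\omega_0^2e^{c\tau_k}.$$

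*If the rounding is also faithful and $\omega_k=1$, the iterates are almost surely unbounded.*

*Proof.* A fixed vector $\xi\ne0$ lies in the row space of $A$ only for a null set of matrices. For fixed $(x,t)\ne0$, each component of $A^T(tb-Ax)$ is a nonzero polynomial in $(A,b)$. As $\mathbb F$ is countable, Lemma 2 shows that for almost every $(A,b)$

$$\|Q\xi\|\ge c\|\xi\|\quad\text{on }(\mathbb F-\mathbb F)^n,\qquad |(A^T(b-Ax))_j|\ge c(1+\|x\|)\quad\text{on }\mathbb F^n\text{ for all }j.\tag{6}$$

Let $\Delta_k=\hat x_{k+1}-\hat x_k$. Since $Q\Delta_k=Q\delta_k$ has conditional mean zero,

$$\mathbb E_k\|Q\hat x_{k+1}\|^2\ge\|Q\hat x_k\|^2+c\,\mathbb E_k\|\Delta_k\|^2.\tag{7}$$

By (6), $|\mathbb E_ks_{k,j}|\ge c\omega_k(1+\|\hat x_k\|)$ for every $j$. Jensen's inequality gives $\mathbb E_k\|\Delta_k\|^2\ge c\omega_k^2$, and (2) gives $\mathbb E_k\|\Delta_k\|^2\ge c\omega_k\|\hat x_k\|^2$. Using the first bound at step zero and the second afterwards,

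$$\mathbb E\|Q\hat x_k\|^2\ge c\,\omega_0^2\prod_{l=1}^{k-1}(1+c\omega_l).$$

This proves the first claim. The second follows because $\|r_k\|\ge c\|\hat x_k\|$ by (6).

For $\omega_k=1$, the increment in (7) is at least a constant. A faithful rounding has bounded overshoot when the iterate leaves a ball. By optional stopping, the exit time from every ball has finite mean. □

A concrete instance is the equation $x_1-\sqrt2\,x_2=\sqrt3$. It satisfies (6), because $1,\sqrt2,\sqrt3$ are linearly independent over the rationals. In exact arithmetic, one Kaczmarz step solves it.

Projecting $\hat x_k$ onto the range of $A^T$ does not change the residual, so it cannot repair the divergence. Decreasing step sizes do not prevent it as long as $\tau_k\to\infty$. The exclusion of a null set is needed, since the iteration stops if it reaches an exact solution in $\mathbb F^n$.

## 4 The sharp rate and the stability threshold

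The proof of Theorem 1 uses the worst grid point and says nothing about the dependence on $u$. For faithful rounding, (4) shows that the growth rate is at most $2u^2$. We now prove a matching lower bound by averaging over the grid points near the solution line.

Call a line $\ell(t)=x_\star+tw$ with $\|w\|=1$ *generic* if the following conditions hold.

- (G1) $w^T\xi\ne0$ for all $\xi\in\mathbb D^n\setminus\{0\}$. In particular, no $w_j$ is zero.
- (G2) No point of the line has two zero coordinates.
- (G3) For distinct indices $i,j,l$, write $(x_j,x_l)=\alpha x_i+\beta$ on the line, with $\alpha,\beta\in\mathbb R^2$. There is $c>0$ such that
$$\operatorname{dist}(q\alpha+2^\nu\beta,\mathbb Z^2)\ge c(|q|+2^\nu)^{-2/3}\qquad\text{for all }q,\nu\in\mathbb Z,\ q\ne0.$$

These conditions do not involve the precision. Put $\langle t\rangle=(1+t^2)^{1/2}$, $h(t)=u\langle t\rangle$ and $\Lambda=4\|x_\star\|+10$. The continuous function

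$$\rho(t)=\min\Big\{1,\ \min_{|t'-t|\le\Lambda h(t)}\frac{\operatorname{dist}(\ell(t'),\mathbb F^n)}{h(t)}\Big\}$$

measures how close the line comes to the grid near $\ell(t)$.

**Lemma 3.** *Let $n\ge4$. Almost every line in $\mathbb R^n$ is generic. For a generic line there are constants $c,C$ such that, for all $u\le c$, all $t$ and all $T\ge0$,*

$$\rho(t)\ge cu^{2/3},\qquad\int_{-T}^T\frac{dt}{\rho(t)}\le C\langle T\rangle.$$

The proof is in Appendix A.

**Theorem 2 (sharp rate).** *Let $n\ge4$. Let $A_0\in\mathbb R^{m\times n}$ have rank $n-1$, no zero row and unit null vector $w$, and let the line $x_\star+\mathbb Rw$ be generic. Put $A=A_0+\sigma gw^T$ and $b=Ax_\star$, where either $\sigma=0$ or $g$ is a unit vector with $A_0^Tg=0$.*

*There are constants $c,C$, depending only on $A_0$ and $x_\star$, such that for $u\le c$, $0\le\sigma\le cu$, every faithful unbiased rounding and all step sizes,*

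$$c\,e^{cu^2\tau_k}\le1+\mathbb E\|e_k\|^2\le Ce^{2u^2\tau_k},\qquad\mathbb E\|r_k\|^2\ge cu^4e^{cu^2\tau_k}.$$

*If $\tau_k\to\infty$, the iterates are almost surely unbounded.*

*Proof.* The upper bound follows from (4). For the lower bound write $e_k=z_kw+y_k$ with $y_k\perp w$, so that $\hat x_k=\ell(z_k)+y_k$. Put $h=h(z_k)$ and $\lambda=\sigma^2/\|A\|_F^2$. Since $Sw=\lambda w$,

$$\mathbb E_kz_{k+1}=(1-\omega_k\lambda)z_k,\qquad c\|y_k\|\le\|r_k\|\le C\|y_k\|+\sigma|z_k|.$$

*Step 1: a fixed share of the noise lies along $w$.* By (G1) and Lemma 2, there is $\gamma>0$, independent of $u$, with $|w^T\xi|\ge\gamma\|\xi\|$ on $\mathbb D^n$. Given $\mathcal G_k$, let $\delta_k'$ be an independent copy of $\delta_k$. Faithfulness implies $\delta_k-\delta_k'\in\mathbb D^n$. Therefore

$$\mathbb E_k(w^T\delta_k)^2=\tfrac12\mathbb E_k\big(w^T(\delta_k-\delta_k')\big)^2\ge\gamma^2\eta_k.\tag{8}$$

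It follows that $\mathbb E_kz_{k+1}^2\ge(1-2\omega_k\lambda)z_k^2+\gamma^2\eta_k$. Combining this with (3), the quantity $W_k=z_k^2-\gamma^2\|e_k\|^2$ satisfies

$$\mathbb E_kW_{k+1}-W_k\ge\omega_k\big(c\|y_k\|^2-2\lambda z_k^2\big).\tag{9}$$

*Step 2: grid points close to the line.* Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=1/\rho$. By Lemma 3, $|\phi'(t)|\le C\langle t\rangle$ and $0\le\phi(t)\le C\langle t\rangle^2$. Hence

$$\mathbb E_k\phi(z_{k+1})-\phi(z_k)\ge\mathbb E_kB_k-C\omega_k\lambda\langle z_k\rangle^2,\tag{10}$$

where $B_k=\phi(z_{k+1})-\phi(z_k)-\phi'(z_k)(z_{k+1}-z_k)\ge0$.

We claim that for a sufficiently small constant $\varepsilon$, and $\sigma\le\varepsilon u$,

$$\|y_k\|<\varepsilon h\quad\Longrightarrow\quad\mathbb E_kB_k\ge c\,\omega_kh^2.\tag{11}$$

Under this hypothesis, $\|s_k\|\le C\varepsilon h$ for every row. By (G1) and (G2), all coordinates of $\ell(z_k)$ except at most one have modulus at least $c\langle z_k\rangle$. For small $\varepsilon$, these coordinates satisfy $u|\hat x_{k,j}|-|s_{k,j}|\ge ch$.

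Each row of $A_0$ is nonzero and orthogonal to $w$, so it has at least two nonzero entries. For small $\sigma$, each row of $A$ thus has an entry of modulus at least $c$ in one of these coordinates. Now (2) gives

$$\eta_k\ge c\,\omega_kh\|r_k\|_1\ge c\,\omega_kh\|y_k\|.$$

Next, $|z_{k+1}-z_k|\le\|s_k\|+2u\|v_k\|\le\Lambda h/2$. For $u\le1/\Lambda$, every $t$ between $z_k$ and $z_{k+1}$ therefore has $h(t)\ge h/2$ and $|t-z_k|\le\Lambda h(t)$. Since $\operatorname{dist}(\ell(z_k),\mathbb F^n)\le\|y_k\|$, we get $0<\rho(t)\le2\|y_k\|/h$. Taylor's formula and (8) yield

$$\mathbb E_kB_k\ge\frac{h}{4\|y_k\|}\,\mathbb E_k(z_{k+1}-z_k)^2\ge\frac{h\gamma^2\eta_k}{4\|y_k\|}\ge c\,\omega_kh^2.$$

This proves (11).

*Step 3: growth.* Let $V_k=1+\gamma^2\|x_\star\|^2+W_k+\phi(z_k)$. Then $V_0\ge1$ and $V_k\le C\langle z_k\rangle^2$. Add (9) and (10). The positive terms contribute at least $c\omega_kh^2$, by (9) if $\|y_k\|\ge\varepsilon h$ and by (11) otherwise. The terms containing $\lambda$ are absorbed if $\sigma/u$ is small enough. Thus

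$$\mathbb E_kV_{k+1}\ge V_k+c\,\omega_ku^2\langle z_k\rangle^2\ge(1+c\,\omega_ku^2)V_k.\tag{12}$$

Consequently $\mathbb E\langle z_k\rangle^2\ge ce^{cu^2\tau_k}$. The bound on the residual follows from $\|y_k\|\ge\rho(z_k)h\ge cu^{5/3}\langle z_k\rangle$.

Finally, let $T$ be the first time at which $\|e_k\|$ exceeds a given number. The process $V_k$ is bounded up to and including time $T$. Optional stopping in (12) bounds $\mathbb E\tau_{\min\{T,k\}}$ uniformly in $k$. If $\tau_k\to\infty$, then $T$ is almost surely finite. □

For $\sigma>0$ the matrix in Theorem 2 has full column rank and $\tilde\kappa u=\|A\|_Fu/\sigma$. Along this family, and for small $u$, every faithful unbiased rounding is stable in mean square if $\tilde\kappa u<\frac12$. It is unstable if $\tilde\kappa u\ge C$ and $\tau_k\to\infty$. The hypothesis of [1, Thm. 2] is therefore sharp up to a constant factor, already for $m=n=4$.

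The function $\phi$ is modelled on the speed measure of a one-dimensional diffusion [11]. Its curvature is large where the iteration may wait for a long time.

## 5 Overflow in typical runs

Growth of a second moment can be caused by rare runs. When the null space is large, we can show that most runs grow at the full rate.

In this section the rounding is SR and $\omega_k=1$. Fix $\mu\in(0,\frac14]$. Let $A=U\Sigma V^T\in\mathbb R^{n\times n}$ have independent Haar distributed orthogonal factors, nullity $d$ with $\mu n\le d\le n/4$, and prescribed nonzero singular values in $[\mu,1]$. Let $x_\star$ be a uniformly distributed unit vector in the range of $A^T$, and let $b=Ax_\star$. Then $x_\star=A^+b$ and $\tilde\kappa\asymp\sqrt n$. All constants depend only on $\mu$.

**Theorem 3 (time to overflow).** *Let $n\ge C$ and $u^{-1}\le n\le u^{-2}$. With probability at least $1-Ce^{-cn}$, the pair $(A,x_\star)$ has the following properties.*

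*(a) For all $k\ge n$, the projected iterate satisfies*
$$\mathbb E\|P\hat x_k-x_\star\|^2\ge c\,\tilde\kappa^2u^2e^{cu^2k}.$$

*(b) For $M\ge2$, let $T_M$ be the first $k$ with $\|\hat x_k\|\ge M$. For all integers $K\ge1$,*
$$\mathbb P(T_M>K)\le C\Big(\frac1{\sqrt n}+\frac1{u^2K}\Big)\ln M,\qquad\mathbb P(T_M\le K)\le\frac{4e^{2u^2K}}{M^2}.$$

For $n=1/u$ we have $\tilde\kappa u\asymp\sqrt u$, far below the stability threshold for full rank. Part (a) also shows that an error of order $\tilde\kappa u$ is really present before the growth sets in. This needs no measurement of the noise level.

Put $y_k=Pe_k$, $L(x)=(1+\|Qx\|^2)^{1/2}$ and $L_k=L(\hat x_k)$, so that $X_k=L_k^2+\|y_k\|^2$. Call $x\in\mathbb R^n$ *$\zeta$-flat* if at least $\zeta n$ of its entries have modulus between $\zeta\|x\|/\sqrt n$ and $\|x\|/(\zeta\sqrt n)$. The next two lemmas are proved in Appendix A.

**Lemma 4.** *Under the hypotheses of Theorem 3, there is a constant $\zeta>0$ such that the following hold with probability at least $1-Ce^{-cn}$.*

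- *(R1) All $P_{jj}$, $Q_{jj}$ and $\|a_i\|$ are at least $c$.*
- *(R2) Every vector in $\operatorname{range}(A)$ or in $\ker A+\mathbb Rx_\star$ is $\zeta$-flat.*
- *(R3) In each row of $A$, all but at most $\zeta n/4$ entries have modulus $\asymp n^{-1/2}$.*
- *(R4) $\|P(x-x_\star)\|\ge cuL(x)/\sqrt n$ for all $x\in\mathbb F^n$.*

**Lemma 5.** *Under the hypotheses of Theorem 3 and (R1)–(R4),*

$$\mathbb E_k\|y_{k+1}\|\ge\Big(1-\frac Cn\Big)\|y_k\|+\frac{cuL_k}{\sqrt n}.$$

Lemma 5 says that rounding rebuilds a small residual at a speed that does not depend on how small the residual is. Kim and Park [7] found a related repulsion from the solution for the Hamming distance on a fixed-point grid.

*Proof of Theorem 3.* Assume (R1)–(R4). Independence of the components and (R1) give $\mathbb E_kL_{k+1}^2\ge L_k^2+c_1\eta_k$ for a constant $c_1\le\frac14$. Let $W_k=L_k^2-c_1X_k$. By (3),

$$W_0\ge\tfrac12,\qquad\mathbb E_kW_{k+1}-W_k\ge c\|y_k\|^2/n.\tag{13}$$

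(a) Since $Q\hat x_k$ is a martingale, $L_k$ is a submartingale. Applying Lemma 5 $n$ times gives $\mathbb E_k\|y_{k+n}\|\ge cu\sqrt n\,L_k$. Hence

$$\mathbb E\|y_{k+n}\|^2\ge cnu^2\,\mathbb EL_k^2\ge cnu^2\,\mathbb EW_k.\tag{14}$$

By (13) and (14), the sequence $\mathbb EW_k$ is nondecreasing and $\mathbb EW_{k+n+1}\ge\mathbb EW_{k+n}+cu^2\,\mathbb EW_k$. As $n\le u^{-2}$, it gains a factor $1+c$ in every $2u^{-2}$ steps. Substituting this in (14) proves (a).

(b) The second bound follows from the maximal inequality for the nonnegative supermartingale $(1+2u^2)^{-k}X_k$, because $X_0=2$ and $\|\hat x_k\|^2\le2X_k$.

For the first bound we follow the successive doublings of $L_k$. Put $t_0=0$ and $E_j=\{L_{t_j}\ge2^j\}$. On $E_j$, let $t_{j+1}$ be the first $k\ge t_j$ with $L_k\notin(2^{j-1},2^{j+1})$, or $K$ if that is earlier. Off $E_j$, let $t_{j+1}=t_j$. These are bounded stopping times, and the events $E_j$ decrease.

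*Size at the stopping times.* Before time $t_j$ we have $L_k<2^j$, so faithfulness gives $L_{t_j}\le2^j+2u\|\hat x_{t_j}\|$. Optional stopping in (13) yields

$$c_1\mathbb EX_{t_j}\le\mathbb EL_{t_j}^2\le2\cdot4^j+16u^2\,\mathbb EX_{t_j}.$$

Since $u^2\le1/n$ is small, $\mathbb EX_{t_j}\le C4^j$.

*Length of a stage.* Let $\Phi_k=W_k+\theta u\sqrt n\,2^j\|y_k\|$. For $t_j\le k<t_{j+1}$, (13) and Lemma 5 give

$$\mathbb E_k\Phi_{k+1}-\Phi_k\ge\frac{c\|y_k\|^2}{n}+c\theta u^24^j-C\theta u2^j\frac{\|y_k\|}{\sqrt n}.$$

For a small constant $\theta$, the last term is at most half the sum of the other two. Since $|\Phi_k|\le C(X_k+4^j)$, optional stopping gives

$$\mathbb E\sum_{t_j\le k<t_{j+1}}\Big(\frac{\|y_k\|^2}{n}+u^24^j\Big)\le C4^j.\tag{15}$$

In particular, $\mathbb E(t_{j+1}-t_j)\le Cu^{-2}$.

*Direction of exit.* Let $q=Q\hat x_{t_j}/L_{t_j}$, so that $\|q\|\le1$. By convexity of $L$,

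$$L_{t_{j+1}}\ge L_{t_j}+\sum_{t_j\le k<t_{j+1}}q^T\delta_k.$$

The columns of $A$ have norm at most one, so $\mathbb E_k|s_{k,l}|\le\|r_k\|/\|A\|_F^2\le C\|y_k\|/n$ for every coordinate $l$. By independence, (4) and $u^2\le1/n$,

$$\mathbb E_k(q^T\delta_k)^2\le\frac{Cu\sqrt{X_k}\,\|y_k\|}{n}\le\frac C{\sqrt n}\Big(u^2L_k^2+\frac{\|y_k\|^2}{n}\Big).$$

By (15), the martingale sum has variance at most $C4^j/\sqrt n$. Chebyshev's inequality gives

$$\mathbb P\big(E_j\cap\{L_{t_{j+1}}\le2^{j-1}\}\big)\le C/\sqrt n.$$

Now take $J=\lceil\log_2M\rceil+1$. On $E_J$ we have $T_M\le K$. If $E_J$ fails, then either one of the first $J$ stages ends at its lower boundary, or $t_J=K$. These events have probabilities at most $CJ/\sqrt n$ and $CJ/(u^2K)$, respectively. □

## 6 The role of unbiasedness

Shrinking toward zero is a known way to control drift and multiplicative noise. Examples are tap leakage [9] and the rescaling of unbiased compressors [10]. We record a faithful version, because it shows that the lower bounds fail once a relative bias of $u^2$ is allowed.

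**Proposition 1 (a small bias suffices).** *Leave elements of $\mathbb F$ unchanged. Round a number $t$ with neighbours $a<t<a'$ up with probability*

$$\frac{a(t-a)}{a(t-a)+a'(a'-t)},$$

*and down otherwise. The bias is at most $u^2|t|$. For every consistent system, of any rank, and $\omega_k=1$,*

$$\mathbb E\|e_K\|^2+\sum_{k<K}\mathbb ER_k^2\le(1+Ku^2)\|x_\star\|^2.$$

*For full column rank, $\limsup_k\mathbb E\|e_k\|^2\le\tilde\kappa^2u^2\|x_\star\|^2$, whatever the size of $\tilde\kappa u$.*

*Proof.* The rounded value $Y$ satisfies $\mathbb E[Y(Y-t)]=0$. Hence $\mathbb EY=(1-\theta)t$ and $\mathbb EY^2=(1-\theta)t^2$, where $\theta=\operatorname{Var}Y/\mathbb EY^2\in[0,u^2]$. For every real $x$,

$$\mathbb E(Y-x)^2=(1-\theta)(t-x)^2+\theta x^2.$$

Applying this to each component gives $\mathbb E_k\|e_{k+1}\|^2\le\|e_k\|^2-R_k^2+u^2\|x_\star\|^2$. Summation proves the first claim, and $R_k\ge\|e_k\|/\tilde\kappa$ proves the second. □

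For rank-deficient problems this leaves two safe choices. One can use a faithful unbiased rounding for $O(u^{-2})$ steps, during which (4) controls the size of the iterate. For longer runs one can accept a small bias toward zero. The number $u^{-2}$ is $65\,536$ in bfloat16 and about $4.2\times10^6$ in binary16.

## 7 Conclusions

Unbiased rounding lowers the guaranteed error floor of randomized Kaczmarz, but it makes the method unstable in mean square on almost every underdetermined system. For faithful rounding and a generic one-dimensional null space in dimension at least four, the instability develops on the time scale $u^{-2}$. It extends to nearby matrices of full rank once $\tilde\kappa u$ exceeds a constant. For the random singular matrices of Section 5, it affects typical SR runs on the same time scale.

The constants in the lower bounds are not explicit. Theorems 2 and 3 are statements for small $u$ and do not predict an iteration count in a particular format. The data are real numbers in general position, so the theorems do not cover all systems whose entries are themselves stored in low precision. The sharp rate for arbitrary nullity and the best constant in the condition on $\tilde\kappa u$ remain open.

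## Appendix A. Proofs of Lemmas 3, 4 and 5

**Proof of Lemma 3.** *Almost every line is generic.* Conditions (G1) and (G2) exclude countably many null sets.

For (G3), fix $\beta$ and let $\alpha$ be uniform in a unit square. For $q\ne0$, the point $q\alpha+2^\nu\beta$ is uniform modulo $\mathbb Z^2$. Its distance to $\mathbb Z^2$ is therefore almost surely positive, and is at most $t$ with probability at most $\pi t^2$. The same holds for $q\alpha$. Now

$$\sum_{q\ne0}\ \sum_{2^\nu\ge1/|q|}(|q|+2^\nu)^{-4/3}\le C\sum_{q\ne0}\frac{1+\ln|q|}{|q|^{4/3}}<\infty.$$

By the Borel–Cantelli lemma, for almost every $\alpha$ there is $c>0$ such that (G3) holds whenever $2^\nu\ge1/|q|$, and also

$$\operatorname{dist}(q\alpha,\mathbb Z^2)\ge c|q|^{-2/3}\qquad(q\ne0).\tag{16}$$

If $2^\nu<1/|q|$, the shift $2^\nu\beta$ has norm at most $\|\beta\|/|q|$, so (16) gives (G3) for all large $|q|$. For each of the finitely many remaining $q$, the distances are positive and have a positive limit as $\nu\to-\infty$. Thus (G3) holds after decreasing $c$. Fubini's theorem, applied to the slopes and intercepts of the line, completes this part.

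*The bounds on $\rho$.* Fix a generic line. Letting $\nu\to-\infty$ in (G3) gives (16). By (G1) and (G2), the second smallest of the numbers $|\ell_j(t)|/\langle t\rangle$ is continuous and positive, with positive limits at $\pm\infty$. It is therefore at least some $c_0\in(0,1]$.

Fix $t_0$ and let $I$ be the interval with centre $t_0$ and radius $c_0\langle t_0\rangle/4$. Since $n\ge4$, three coordinates $i,j,l$ of $\ell(t_0)$ have modulus at least $c_0\langle t_0\rangle$. Let $H$ be the largest power of two not exceeding $uc_0\langle t_0\rangle/2$.

Suppose that $t\in I$ and $\rho(t)<\varepsilon\le1$. Choose $t'$ and $\xi\in\mathbb F^n$ with $|t'-t|\le\Lambda h(t)$ and $\|\xi-\ell(t')\|<\varepsilon h(t)$. For small $u$, the entries $\xi_i,\xi_j,\xi_l$ have modulus at least $c_0\langle t_0\rangle/2$, so they are integer multiples of $H$. Writing $\xi_i=qH$, we obtain

$$0<|q|\le C/u,\qquad\operatorname{dist}(q\alpha+\beta/H,\mathbb Z^2)\le C\varepsilon.\tag{17}$$

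Since $1/H\le C/u$, condition (G3) forces $\varepsilon\ge cu^{2/3}$. This proves the pointwise bound.

By (16), two different integers satisfying (17) differ by at least $c\varepsilon^{-3/2}$. Their number is thus at most $1+C\varepsilon^{3/2}/u\le C\varepsilon^{3/2}/u$. Each of them confines $t$ to an interval of length $CH$, because $|\ell_i(t)-qH|\le CH$ and $w_i\ne0$. Hence

$$|\{t\in I:\rho(t)<\varepsilon\}|\le C\varepsilon^{3/2}|I|.$$

As $\frac32>1$, integrating this tail bound gives $\int_I dt/\rho(t)\le C|I|$. Finally, $[-T,T]$ is covered by such intervals of total length at most $C\langle T\rangle$. □

**Proof of Lemma 4.** We use two known facts about a uniformly distributed subspace of $\mathbb R^n$ of dimension $N$, with orthogonal projector $\Pi$.

- For a fixed unit vector $x$ and $0<\theta<1$, we have $\mathbb P(\|\Pi x\|^2\le\theta N/n)\le(e\theta)^{N/2}$ [12, Lemma 2.2].
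- If $N\le(1-\mu)n$, then with probability at least $1-e^{-cn}$ every $x$ in the subspace satisfies $\|x\|_1\ge c_\mu\sqrt n\|x\|$, where $c_\mu>0$ depends only on $\mu$. This is Kashin's theorem; see [13, Ch. 6].

(R1) Apply the first fact and a union bound to the coordinate vectors and to the three subspaces $\ker A$, $\operatorname{range}(A^T)$ and $\operatorname{range}(A)$. For the rows, note that $\|a_i\|^2$ is at least $\mu^2$ times the $i$th diagonal entry of the projector onto $\operatorname{range}(A)$.

(R2) Both subspaces are uniformly distributed, so the second fact applies. For a unit vector, the entries of modulus below $\zeta/\sqrt n$ contribute at most $\zeta\sqrt n$ to the $\ell_1$ norm. So do those of modulus above $1/(\zeta\sqrt n)$. By the Cauchy–Schwarz inequality, at least $(c_\mu-2\zeta)^2n$ entries remain. This is at least $\zeta n$ for small $\zeta$.

(R3) The direction of each row is distributed as a normalized standard Gaussian vector. Choose $c,C$ so that the modulus of a standard Gaussian lies outside $[c,C]$ with probability at most $\zeta/8$. The claim follows from Hoeffding's inequality, concentration of the Gaussian norm, (R1) and a union bound over the rows.

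(R4) The matrix $\Pi=P-x_\star x_\star^T$ projects onto a uniformly distributed subspace of dimension at least $3n/4-1$. Put $\varepsilon=u^{3/2}$. We show that, with the required probability, $\|\Pi x\|\ge\varepsilon\|x\|$ on $\mathbb F^n$.

Scale a counterexample by a power of two so that $1\le\|x\|\le2$, and replace its entries of modulus below $\varepsilon/\sqrt n$ by zero. The resulting vector $\tilde x$ has norm at least $\frac12$ and satisfies $\|\Pi\tilde x\|\le6\varepsilon\|\tilde x\|$. Its nonzero entries have modulus in $[u^{5/2},2]$, so there are at most $(Cp/u)^n$ candidates for $\tilde x$. By the first fact, a counterexample exists with probability at most

$$(Cp/u)^n(Cu^{3/2})^{3n/4-1}\le(Cp\,u^{1/16})^n\le e^{-n}.$$

Here we used $n\ge24$ and the fact that $u=2^{-p}\le n^{-1/2}$ is small.

Let $y=P(x-x_\star)$. If $\|y\|\ge L(x)/2$, there is nothing to prove. Otherwise $\|x\|\ge L(x)/2$, because $\|x-y\|=L(x)$. Since $n\ge1/u$,

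$$\|y\|\ge\|\Pi x\|\ge u^{3/2}L(x)/2\ge uL(x)/(2\sqrt n).\qquad\square$$

**Proof of Lemma 5.** We drop the index $k$ and put $h=uL/\sqrt n$. By (R4), $\|y\|\ge ch$. Let $\bar y=y/\|y\|$ and $B(\xi)=\|\xi\|-\bar y^T\xi$. The function $B$ is convex and nonnegative. Since $\mathbb E_ky_{k+1}=(I-S)y$ and $\|S\|\le C/n$,

$$\mathbb E_k\|y_{k+1}\|\ge(1-C/n)\|y\|+\mathbb E_kB(y_{k+1}).$$

Let $\varepsilon$ be a small constant. If $\|y\|\ge\varepsilon nh$, the lemma follows by increasing $C$. We may therefore assume

$$ch\le\|y\|\le\varepsilon nh\le\varepsilon L,\tag{18}$$

and it suffices to prove $\mathbb E_kB(y_{k+1})\ge ch$.

The vector $\hat x-y=x_\star+Q\hat x$ is $\zeta$-flat and has norm $L$. By (18), at most $4\varepsilon^2n/\zeta^2\le\zeta n/4$ entries of $y$ exceed $\zeta L/(2\sqrt n)$ in modulus. Hence at least $3\zeta n/4$ entries of $\hat x$ have modulus $\asymp L/\sqrt n$.

The residual is also $\zeta$-flat, and $\|r\|\asymp\|y\|$. By (R1), with probability at least $c$ the sampled row has $|r_i|\asymp\|y\|/\sqrt n$. Condition on such a row. By (R3), there is a set $J$ of at least $\zeta n/2$ coordinates on which

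$$u|\hat x_j|\asymp h,\qquad|s_j|\asymp\|y\|/n\le\varepsilon h.$$

The implied constants do not depend on $\varepsilon$. For small $\varepsilon$, faithfulness, (2) and (4) therefore give

$$|\delta_j|\le Ch,\qquad\mathbb E\delta_j^2\asymp h\|y\|/n\qquad(j\in J).$$

Moreover, $\|s\|^2\le C\|y\|^2/n\le Ch\|y\|$.

Let $\delta_J$ agree with $\delta$ on $J$ and vanish elsewhere, and put $\xi=y+s+P\delta_J$. By independence and Jensen's inequality, $\mathbb EB(y_{k+1})\ge\mathbb EB(\xi)$. Put $\Pi=P-\bar y\bar y^T$ and $N=\|\Pi\xi\|$. Then

$$N^2=B(\xi)\,(\|\xi\|+\bar y^T\xi)\le2B(\xi)\|\xi\|.$$

Two applications of the Cauchy–Schwarz inequality give

$$(\mathbb EN^2)^2\le2\,\mathbb EB(\xi)\,(\mathbb EN^4)^{1/2}(\mathbb E\|\xi\|^2)^{1/2}.\tag{19}$$

By (R1), $\sum_{j\in J}\Pi_{jj}\ge c|J|-1\ge cn$ for large $n$. Therefore

$$\mathbb EN^2\ge\sum_{j\in J}\Pi_{jj}\,\mathbb E\delta_j^2\ge ch\|y\|.$$

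Independence and $h\le C\|y\|$ give

$$\mathbb E\|\delta_J\|^4\le(\mathbb E\|\delta_J\|^2)^2+Ch^2\,\mathbb E\|\delta_J\|^2\le Ch^2\|y\|^2.$$

Since $N\le\|s\|+\|\delta_J\|$, it follows that $\mathbb EN^4\le Ch^2\|y\|^2$. Likewise $\mathbb E\|\xi\|^2\le C\|y\|^2$. Substituting these three bounds in (19) gives $\mathbb EB(\xi)\ge ch$. Averaging over the rows completes the proof. □
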